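# Bayesian Detection in One-Bit Tree Networks of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider binary hypothesis testing in a tree of sensors with conditionally i.i.d. observations, in which every link carries one bit. Tay, Tsitsiklis and Win showed that if the tree has height $h$ and asymptotically all of its nodes are leaves, then the optimal Bayesian error exponent is at least a fraction $2^{1-h}$ of that of the parallel configuration. We remove the condition on the leaves and make the bound non-asymptotic. On every finite tree of height $h$ with $N$ sensors, local maximum-likelihood decisions give an error probability of at most $\exp(-2^{1-h}NC)$, where $C$ is the Chernoff information of one sensor's bit. No assumption on the node degrees and no regularity of the observation distributions is needed. We show that $2^{1-h}$ cannot be replaced by a larger constant depending only on $h$, whatever the strategy. Finally, we show that the bound can fail when the leaves, but not the relays, send more than one bit, and we give substitutes for that case.

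**Index Terms:** Chernoff information, decentralized detection, error exponent, sensor networks, tree network.

## I. INTRODUCTION

We study a network of sensors that must decide between two hypotheses $H_0$ and $H_1$. The sensors form a directed tree. Each node reduces what it knows to a single bit and passes this bit towards the root, where the decision is made. We ask how much of the detection performance is guaranteed to survive this repeated compression when only the height of the tree is known.

The benchmark is the parallel configuration, whose Bayesian error exponent $\mathcal E_P^*$ was determined by Tsitsiklis [1]. Trees of bounded height were studied by Tay, Tsitsiklis and Win, under the Neyman-Pearson criterion in [2] and the Bayesian criterion in [3]. Theorem 1 of [3] states that the error probability decays exponentially on every sequence of trees of height $h$. If the proportion of leaves tends to one, it also states that the exponent is at most $\mathcal E_P^*/2^{h-1}$. For other trees, that theorem asserts only that the exponent is negative.

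The condition on the leaves comes from the method of proof, which loses an additive constant in the log-error probability at every relay. These losses are negligible only if relays are rare.

**Example 1 (Small Clusters).** Suppose that each leaf reports the wrong hypothesis with probability $0.3$. Its bit has Chernoff information $C=-\frac12\log 0.84\approx0.087$. Consider trees with $n$ nodes and $l$ leaves, all three hops from the root. With the zero thresholds used there, the explicit estimate in [3, Proposition 1] bounds the error exponent per leaf by
$$-C/4+(n/l-1).$$
This is positive, and hence vacuous, unless there are more than 45 leaves per non-leaf node. Our main result gives the bound $-C/4$ for all of these trees. □

Later work has obtained error bounds for regular trees of growing height [4]–[6]. These analyses use the fact that all the subtrees of a node have the same shape. In an arbitrary tree, a node may have to fuse many bits of very different reliability and asymmetry. General results on quantization do not settle this case, because a one-bit quantizer can lose an unbounded factor in Hellinger distance, as shown by Pensia, Jog and Loh [7]. The total variation distance between product measures is known up to universal constants [8], [9], but an unspecified constant would be lost again at every level.

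In this paper, we show that for one-bit networks the condition on the leaves is unnecessary, and that no additive loss occurs at all. The bound holds for each finite tree, and it is achieved by the zero-threshold strategy of [3]. To our knowledge, it was previously available for general trees only asymptotically, and only when the leaves dominate.

The proof has three parts. The first is a Fourier estimate for fusing independent bits. It follows the plan of Haagerup's proof [10] of Szarek's sharp Khinchin inequality [11]. The second is a bound on the distance between two binomial distributions in terms of Chernoff information, which extends an inequality of Berend and Kontorovich [12]. The third handles subtrees that are too small for the binomial bound to apply.

Section II describes the model and recalls the result of [3]. Section III states and proves the main theorem. Section IV shows that its constant is the best possible, and Section V treats larger alphabets at the leaves. We conclude in Section VI. The more technical proofs are in the Appendix.

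## II. PROBLEM FORMULATION

We use the model of [3]. Hypothesis $H_j$ has prior probability $\pi_j>0$ and probability measure $\mathbb P_j$. The network is a finite tree $T$, directed towards its root $f$. It has $n$ nodes, $l$ leaves, and height $h\ge1$.

The nodes that make observations are called *sensors*, and $N$ denotes their number. Either all nodes are sensors, so that $N=n$, or only the leaves are, so that $N=l$. In the second case, $T$ is a *relay tree*. Under $H_j$, the observations $X_v$ are i.i.d. with distribution $\mathbb P_j^X$.

A leaf $v$ sends $\gamma_v(X_v)$, where $\gamma_v$ belongs to a given set $\Gamma$ of quantizers. A non-leaf node $v$ sends a bit $Y_v$, which can be any function of the messages it receives and, if it is a sensor, of $X_v$. The bit $Y_f$ is the final decision. Except in Section V, we assume that every $\gamma\in\Gamma$ is binary.

Let $P_e^*(T)$ be the infimum of $\pi_0\mathbb P_0(Y_f=1)+\pi_1\mathbb P_1(Y_f=0)$ over all strategies. For a sequence of trees with $n\to\infty$, let
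$$\mathcal E^*=\limsup\frac1n\log P_e^*(T_n),\qquad \mathcal E_R^*=\limsup\frac1l\log P_e^*(T_n),\qquad z=\liminf\frac ln .$$
Here $\mathcal E^*$ refers to the case where all nodes are sensors, and $\mathcal E_R^*$ to relay trees.

Let $\mathbb P_j^\gamma$ be the distribution of $\gamma(X)$ under $H_j$. The Chernoff information of $\gamma$, and the parallel exponent, are
$$C_\gamma=-\log\inf_{0<\lambda<1}\int (d\mathbb P_0^\gamma)^{1-\lambda}(d\mathbb P_1^\gamma)^{\lambda},\qquad \mathcal E_P^*=-\sup_{\gamma\in\Gamma}C_\gamma .$$

Assumptions 1 and 2 of [3] require equivalent observation distributions, an informative quantizer, finite Kullback-Leibler divergences, and a uniform bound on the second derivatives of the log-moment generating functions. Under these assumptions, $\mathcal E_P^*$ is the optimal exponent of the parallel configuration [1]. We quote the following result for comparison only.

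**Proposition 1** (from [3, Theorem 1])**.** *Under Assumptions 1 and 2 of [3], every sequence of trees of height $h$ satisfies $\mathcal E_P^*\le\mathcal E_R^*<0$ and $\mathcal E^*\le z\mathcal E_R^*$. If $z=1$, then $\mathcal E_P^*\le\mathcal E^*\le\mathcal E_R^*\le\mathcal E_P^*/2^{h-1}$.*

We write $\bar a=1-a$. For a random variable $Y$, let $\theta(Y)$ be the total variation distance between its distributions under the two hypotheses. No function of $Y$ has a larger value of $\theta$.

A *maximum-likelihood (ML) decision* based on $Y$ is a bit that indicates the hypothesis with the larger likelihood, with ties broken arbitrarily. It has the same value of $\theta$ as $Y$, and its two error probabilities sum to $1-\theta(Y)$. If $Y$ consists of $m$ quantized observations $\gamma(X_v)$, the Chernoff bound gives
$$1-\theta(Y)\le e^{-mC_\gamma}.\tag{1}$$

In the *ML strategy with quantizer $\gamma$*, every sensor computes $\gamma(X_v)$, and the leaves transmit this value. Every non-leaf node transmits the ML decision based on its received messages and, if it is a sensor, on $\gamma(X_v)$.

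## III. AN ERROR BOUND FOR EVERY TREE

In this section, we bound the error probability of the ML strategy in terms of a weight that depends only on the tree.

For a non-leaf node $v$, let $\mathcal R(v)$ be the set of its immediate predecessors that are not leaves. Let $m_v$ be the number of quantized observations that $v$ sees directly, namely those of its leaf predecessors, and its own if it is a sensor.

If $\mathcal R(v)$ is empty, let $w(v)=m_v$. Otherwise, let $w_1,\dots,w_k$ be the numbers $w(u)$, $u\in\mathcal R(v)$, together with $m_v$ if $m_v>0$, and let
$$w(v)=\max\Big\{w_1,\dots,w_k,\ \tfrac12(w_1+\dots+w_k)\Big\}.\tag{2}$$
By induction, $w(v)$ is positive and at most the number of sensors in the subtree rooted at $v$. We set $W=w(f)$.

Let $e(v)$ be the number of hops from $v$ to $f$, increased by one if $\mathcal R(v)$ is nonempty. Then $e(v)\le h-1$ for every non-leaf node, and (2) gives
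$$N\ \ge\ W\ \ge\ \sum_v m_v2^{-e(v)}\ \ge\ 2^{1-h}N.\tag{3}$$

**Theorem 1.** *Let $\gamma$ be a binary quantizer, and let $C=C_\gamma$. On every finite tree of height $h$ with $N$ sensors, the ML strategy with quantizer $\gamma$ satisfies*
$$\mathbb P_0(Y_f=1)+\mathbb P_1(Y_f=0)\ \le\ e^{-WC}\ \le\ \exp\big(-2^{1-h}NC\big).$$

Taking logarithms and optimizing over $\gamma$, we obtain the upper bound of Proposition 1 for all values of $z$.

**Corollary 1.** *Suppose that every quantizer in $\Gamma$ is binary. Then every sequence of trees of height at most $h$ satisfies*
$$\mathcal E^*\le\frac{\mathcal E_P^*}{2^{h-1}},\qquad \mathcal E_R^*\le\frac{\mathcal E_P^*}{2^{h-1}}.$$

The bound on $\mathcal E^*$ does not contain the factor $z$, so the observations of the non-leaf nodes are fully counted. Theorem 1 also applies when the height grows with the network. For example, every tree with $h\le(1-\rho)\log_2N$ has error probability at most $\exp(-2CN^\rho)$.

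We first develop two estimates, and then prove the theorem.

### A. Fusing Independent Bits

For $r>0$ and $t\in[0,1]$, let $\psi_r(t)=1-(1-t)^r$. This function is nondecreasing in both $r$ and $t$. It satisfies $\psi_r\circ\psi_s=\psi_{rs}$ and $\psi_r(1-e^{-c})=1-e^{-rc}$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $r\ge1$.*

*(i) For all $s,t\in[0,1]$, we have $\psi_r(s)\psi_r(t)\ge\psi_r(st)$.*

*(ii) The function $G(t)=t/\psi_r(t)$ is convex on $(0,1]$.*

We say that a bit $Y$ is *regular*, with parameters $(a,b)$, if $a=\mathbb P_0(Y=1)$ and $b=\mathbb P_1(Y=1)$ satisfy $0<a<b<1$. For such a bit, let
$$t_\pm=\big(\sqrt{b\bar a}\pm\sqrt{a\bar b}\big)^2=1-\big(\sqrt{\bar a\bar b}\mp\sqrt{ab}\big)^2,\qquad \Theta_r(Y)=\psi_r(t_-)\,\psi_r(t_+).$$
Then $0<t_-<t_+\le1$ and $\Theta_1(Y)=(b-a)^2=\theta(Y)^2$. Lemma 1(i) gives
$$\Theta_{rs}(Y)\ge\psi_s\big(\Theta_r(Y)\big),\qquad r,s\ge1.\tag{4}$$

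**Proposition 2.** *Let $Y_1,\dots,Y_k$ be regular bits that are independent under each hypothesis. Suppose that $r_1,\dots,r_k\ge1$ and $\sum_j1/(2r_j)=1$. Then*
$$\theta(Y_1,\dots,Y_k)^2\ge\min_j\Theta_{r_j}(Y_j).$$

*Proof:* Let $U$ be a Cauchy random variable with $\mathbb E[e^{isU}]=e^{-|s|/2}$. For $\xi,\eta>0$, we have the classical identity
$$\min\{\xi,\eta\}=\sqrt{\xi\eta}\,e^{-|\log(\eta/\xi)|/2}=\mathbb E\big[\xi^{1/2-iU}\eta^{1/2+iU}\big].$$
Define $\Phi_j(u)=\sum_{y}\mathbb P_0(Y_j=y)^{1/2-iu}\,\mathbb P_1(Y_j=y)^{1/2+iu}$. We sum the identity over the outcomes of $(Y_1,\dots,Y_k)$ and apply Hölder's inequality with exponents $2r_j$. This gives
$$1-\theta(Y_1,\dots,Y_k)=\mathbb E\Big[\prod_j\Phi_j(U)\Big]\le\max_j\mathbb E\big[|\Phi_j(U)|^{2r_j}\big].$$
It therefore suffices to show, for one regular bit $Y$ and $r\ge1$, that
$$1-\mathbb E\big[|\Phi(U)|^{2r}\big]\ge\sqrt{\Theta_r(Y)}.\tag{5}$$

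Let $c=\sqrt{b\bar a}$, $d=\sqrt{a\bar b}$, and $\Delta=2\log(c/d)>0$. Expanding the square shows that $1-|\Phi(u)|^2=V(\Delta u)$, where
$$V(\varphi)=|c-de^{i\varphi}|^2=t_-\cos^2(\varphi/2)+t_+\sin^2(\varphi/2).$$
The angle $\Delta U$, taken modulo $2\pi$, has Fourier coefficients $(d/c)^{|j|}$, $j\in\mathbb Z$. Its density is therefore the Poisson kernel
$$\frac{c^2-d^2}{2\pi V(\varphi)}=\frac{\sqrt{t_-t_+}}{2\pi V(\varphi)}.$$
Using Lemma 1(ii), the left-hand side of (5) equals
$$
\begin{aligned}
\mathbb E\big[\psi_r(V(\Delta U))\big]
&=\frac{\sqrt{t_-t_+}}{2\pi}\int_0^{2\pi}\frac{d\varphi}{G(V(\varphi))}\\
&\ge\frac{\sqrt{t_-t_+}}{2\pi}\int_0^{2\pi}\frac{d\varphi}{G(t_-)\cos^2(\varphi/2)+G(t_+)\sin^2(\varphi/2)}\\
&=\sqrt{\frac{t_-t_+}{G(t_-)G(t_+)}}=\sqrt{\Theta_r(Y)}.
\end{aligned}
$$
This proves (5). ∎

To see where the factor of two per level comes from, let $g(Y)=-\log(1-\theta(Y)^2)$. For conditionally independent regular bits, we have
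$$g(Y_1,\dots,Y_k)\ge\tfrac12\sum_jg(Y_j).\tag{6}$$
Indeed, denote the right-hand side by $g_0$. If some $g(Y_j)\ge g_0$, the claim is immediate. Otherwise, take $r_j=g_0/g(Y_j)$ in Proposition 2, and note that $\Theta_{r_j}(Y_j)\ge\psi_{r_j}(\theta(Y_j)^2)=1-e^{-g_0}$ by (4). The use of Hölder's inequality, with a separate case for a dominant term, is Haagerup's idea [10].

Inequality (6) does not by itself prove Theorem 1. If a leaf sends a one only rarely, its value of $g$ can be smaller than $C$ by an arbitrarily large factor. For such bits we need the following alternative bound on $\Theta_r$, which is proved in Appendix A.

**Lemma 2.** *For a regular bit $Y$ with parameters $(a,b)$ and every real $r\ge1$, we have $\Theta_r(Y)\ge(\bar a^{\,r}-\bar b^{\,r})^2$.*

### B. Identically Distributed Bits

Suppose that $\gamma(X)$ is regular, with parameters $(p,q)$. Let
$$\mathrm{kl}(x,y)=x\log(x/y)+\bar x\log(\bar x/\bar y).$$
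There is a unique $x\in(p,q)$ with $\mathrm{kl}(x,p)=\mathrm{kl}(x,q)$, and this common value is $C$ [13, Sec. 11.9]. The log-likelihood ratio of $m$ quantized observations that contain $j$ ones is
$$(j-mx)\log\frac{q\bar p}{p\bar q}.\tag{7}$$

Exchanging the hypotheses and complementing all bits replaces $(p,q,x)$ by $(\bar q,\bar p,\bar x)$. We may therefore assume that $x\le1/2$, and we set
$$K=\frac1{2x}\ge1 .$$
By (7), the unique ML decision based on $m<2K$ quantized observations is their logical OR. The OR of $m$ quantized observations has $\theta=\bar p^{\,m}-\bar q^{\,m}$.

**Proposition 3.** *Suppose that $0<p<q<1$ and $x\le1/2$.*

*(i) If $Y$ consists of $m\ge2K$ quantized observations, then $\theta(Y)^2\ge1-e^{-mC}$.*

*(ii) For every real $m\in[K,2K]$, we have $(\bar p^{\,m}-\bar q^{\,m})^2\ge1-e^{-mC}$.*

The proof is in Appendix B. Part (i) strengthens the Chernoff bound (1), replacing $\theta$ by $\theta^2$. In the limit $p,q\to x$, it becomes the inequality $\mathbb E|B-mx|\ge\sqrt{mx\bar x/2}$ of [12], for a binomial random variable $B$ with parameters $(m,x)$.

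### C. Proof of Theorem 1

Let $p$ and $q$ be the probabilities that $\gamma(X)=1$ under $H_0$ and $H_1$, labeled so that $p\le q$. If $p=q$, then $C=0$ and there is nothing to prove. If $p=0<q$, every ML decision is almost surely the OR of its data. The error probabilities then sum to $\bar q^{\,N}=e^{-NC}$, which suffices by (3). The case $q=1$ is symmetric.

We now assume that $0<p<q<1$ and $x\le1/2$. Every ML decision in the network has $\theta\ge q-p>0$. It is thus a nonconstant function of the quantized observations, and hence regular.

Consider a non-leaf node $v$ with $\mathcal R(v)$ nonempty. If $m_v>0$, let $Y_v^\circ$ be an ML decision based only on the $m_v$ quantized observations that $v$ sees directly. The *inputs* of $v$ are the bits $Y_u$, $u\in\mathcal R(v)$, together with $Y_v^\circ$ if it is defined. The inputs are conditionally independent, and $v$ can compute all of them. Hence $\theta(Y_v)$ is at least the value of $\theta$ for any function of the inputs.

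We give each of these bits a *size* $\nu$ and a *weight* $w$. For $Y_v$, the size is the number of sensors in the subtree of $v$, and the weight is $w(v)$. For $Y_v^\circ$, both equal $m_v$. In all cases $0<w\le\nu$. We prove the following by induction from the leaves.

(a) If $\nu<2K$, the bit is the OR of its $\nu$ quantized observations.

(b) If $\nu\ge K$, the bit satisfies $\theta^2\ge1-e^{-C\max\{K,w\}}$.

The bits $Y_v^\circ$, and the bits $Y_v$ with $\mathcal R(v)$ empty, are ML decisions based directly on $\nu=w$ quantized observations. For them, (a) follows from (7), and (b) from Proposition 3.

Now let $\mathcal R(v)$ be nonempty. Denote the inputs of $v$ by $Z_1,\dots,Z_k$, with sizes $\nu_j$ and weights $w_j$, and suppose that they satisfy (a) and (b).

If $\nu=\sum_j\nu_j<2K$, all the inputs are ORs, so $v$ can compute the OR of the $\nu$ quantized observations. This is the unique decision based on those observations that minimizes the sum of the error probabilities. It must therefore equal $Y_v$, which proves (a).

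Suppose that $\nu\ge K$. We first show that
$$\theta(Y_v)^2\ge1-e^{-KC}.\tag{8}$$
If some $\nu_j\ge K$, this follows from (b) for $Z_j$. Otherwise, all the inputs are ORs of size less than $K$. Select them one at a time until their total size first reaches $K$. This total lies in $[K,2K)$, so Proposition 3(ii) applies to the OR of the selected inputs and gives (8).

It remains to prove (b) when $w=w(v)>K$. If some $w_j\ge w$, then $\nu_j\ge w_j>K$, and (b) for $Z_j$ is enough. Otherwise, (2) gives $w=\frac12\sum_jw_j$. The numbers $r_j=w/w_j>1$ then satisfy the hypothesis of Proposition 2, and it suffices to show that
$$\Theta_{r_j}(Z_j)\ge1-e^{-wC}\quad\text{for all }j.\tag{9}$$

If $\nu_j\ge K$, then (4) and (b) yield
$$\Theta_{r_j}(Z_j)\ge\psi_{r_j}\big(\theta(Z_j)^2\big)\ge\psi_{r_j}\big(1-e^{-w_jC}\big)=1-e^{-wC}.$$

If $\nu_j<K$, then $Z_j$ is an OR, with parameters $(1-\bar p^{\,\nu_j},1-\bar q^{\,\nu_j})$. Let $r=K/\nu_j>1$. Lemma 2 and Proposition 3(ii) give
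$$\Theta_r(Z_j)\ge(\bar p^{\,K}-\bar q^{\,K})^2\ge1-e^{-KC}.$$
Since $w_j\le\nu_j$, we have $r_j/r\ge w/K>1$. By (4),
$$\Theta_{r_j}(Z_j)\ge\psi_{r_j/r}\big(\Theta_r(Z_j)\big)\ge\psi_{w/K}\big(1-e^{-KC}\big)=1-e^{-wC}.$$
This proves (9) and completes the induction.

Finally, the error probabilities at the root sum to $1-\theta(Y_f)$. If $N\ge K$, then (b) gives $1-\theta(Y_f)\le1-\theta(Y_f)^2\le e^{-WC}$. If $N<K$, then by (a), $Y_f$ is the ML decision based on all $N$ quantized observations. In that case (1) gives $1-\theta(Y_f)\le e^{-NC}\le e^{-WC}$. The second inequality of the theorem follows from (3). ∎

## IV. SHARPNESS OF THE CONSTANT

In this section, we show that the constant in Corollary 1 cannot be improved, even among trees with $z<1$ and with arbitrary one-bit strategies. The argument, which tracks the product of two error exponents, is adapted from Kanoria and Montanari [4, Lemma 3.2].

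**Proposition 4.** *For every $h\ge2$ and $\varepsilon>0$, there are binary observations and a sequence of trees of height $h$, with $z<1$, such that when all links carry one bit,*
$$\min\{\mathcal E^*,\mathcal E_R^*\}\ge(1+\varepsilon)\frac{\mathcal E_P^*}{2^{h-1}}.$$

*Proof:* Let each observation be a bit that differs from the true hypothesis with probability $p<1/2$. Then $\mathcal E_P^*=\frac12\log(4p\bar p)$. Fix $r\ge2$, attach to the root $J$ copies of the complete $r$-ary tree of height $h-1$, and let $J\to\infty$. We have $l=Jr^{h-1}$ and $1/2<z<1$. Letting all nodes be sensors can only decrease $P_e^*$, so we do this. It suffices to consider deterministic strategies.

Each message $Y$ is a Boolean function of the observations in a subtree. Let $y_0$ and $y_1$ be its values when these observations are all zeros and all ones. Let $a(Y)$ be the least number of ones in a configuration with $Y=y_1$, and let $b(Y)$ be the least number of zeros in a configuration with $Y=y_0$. If $y_0=y_1$, both numbers vanish. Otherwise, both are positive. A single observation has $a=b=1$.

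Suppose that $Y$ is a function of $k$ bits that depend on disjoint blocks of observations, and that these bits satisfy $a_jb_j\le Q^2$. We claim that
$$\sqrt{a(Y)b(Y)}\le\tfrac12(k+1)Q.\tag{10}$$
We may assume that $y_0\ne y_1$ and $a_1\le\dots\le a_k$. Switch the blocks from all zeros to all ones, in this order. At some step $j$, the value of $Y$ changes from $y_0$ to $y_1$. The $j$th bit changes at this step, so $a_j\ge1$.

The values of the $k$ bits just after the step can be produced with $\sum_{i\le j}a_i\le ja_j$ ones. Their values just before the step can be produced with $\sum_{i\ge j}b_i\le(k+1-j)Q^2/a_j$ zeros. Thus $a(Y)b(Y)\le j(k+1-j)Q^2$, which proves (10).

We apply (10) with $k=r+1$ at the relays and $k=J+1$ at the root, to obtain
$$\min\{a(Y_f),b(Y_f)\}\le\tfrac12(J+2)(1+r/2)^{h-1}=:L.$$
Hence, under one of the hypotheses, some configuration with at most $L$ incorrect observations leads to an error. It follows that $P_e^*\ge\min\{\pi_0,\pi_1\}\,p^L\bar p^{\,n}$, and therefore
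$$\min\{\mathcal E^*,\mathcal E_R^*\}\ge\frac12\Big(\frac12+\frac1r\Big)^{h-1}\log p+2\log\bar p.$$
As $p\to0$, the ratio of the right-hand side to $\mathcal E_P^*$ tends to $(1/2+1/r)^{h-1}$. The result follows by choosing $r$ large and then $p$ small. ∎

## V. LARGER ALPHABETS AT THE LEAVES

Proposition 1 allows an arbitrary set $\Gamma$. In this section, we let the leaves use non-binary quantizers, while the other nodes still send one bit. The first part of the next result contains the bound $\mathcal E_P^*/2^{h-1}$ of Proposition 1 as the case $z=1$. The second part gives a bound that does not depend on $z$.

**Proposition 5.** *Suppose that $\mathbb P_0^X$ and $\mathbb P_1^X$ are equivalent, and consider a sequence of trees of height at most $h$.*

*(i) For any $\Gamma$,*
$$\mathcal E^*\le\frac{\mathcal E_P^*+(1-z)\log2}{2^{h-1}},\qquad \mathcal E_R^*\le\frac{\mathcal E_P^*+(1/z-1)\log2}{2^{h-1}}.$$

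*(ii) If every $\gamma\in\Gamma$ takes at most $M\ge2$ values, then*
$$\max\{\mathcal E^*,\mathcal E_R^*\}\le\frac{\mathcal E_P^*}{(M-1)2^{h-1}}.$$

*Proof:* (i) Use the ML strategy with a quantizer $\gamma$ such that $C_\gamma>0$. (If there is none, the claim is trivial.) All ML decisions are then regular. By (1), an ML decision based on $m$ quantized observations has $1-\theta^2\le2e^{-mC_\gamma}$. Applying (6) to the inputs of each node, as defined in Section III-C, we obtain
$$g(Y_f)\ge\sum_v2^{-e(v)}\max\{0,\,m_vC_\gamma-\log2\}\ge2^{1-h}\big(NC_\gamma-(n-l)\log2\big).$$
The error probability is at most $e^{-g(Y_f)}$. We divide by $N$, take limits, and optimize over $\gamma$.

(ii) Order the values of $\gamma$ by likelihood ratio. For $1\le j<M$, let $\gamma_j$ indicate whether the value has rank greater than $j$. Let $X_1,\dots,X_{M-1}$ be conditionally independent observations. The vector $(\gamma_j(X_j))_{j<M}$ attains every vertex of the receiver operating characteristic of $\gamma(X)$. With randomization, it therefore attains every pair of error probabilities that $\gamma(X)$ attains.

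Blackwell's theorem for two hypotheses [14] states that, in this situation, $\gamma(X)$ can be simulated from the vector by a Markov kernel that does not depend on the hypothesis. Chernoff information does not increase under such kernels and is subadditive over independent components. Thus $C_\gamma\le\sum_jC_{\gamma_j}$, and some $\gamma_j$ has $C_{\gamma_j}\ge C_\gamma/(M-1)$. A node that receives $\gamma(X)$ can compute $\gamma_j(X)$, so Theorem 1 applies. ∎

The next example shows that Corollary 1 does not extend unchanged to this setting. Constructions with several likelihood scales appear in [7].

**Example 2.** Under a reference measure $\mathbb Q$, let $X$ take each of the values $\pm\varepsilon^{-1/2}$ with probability $\varepsilon$, each of the values $\pm\varepsilon^{-1}$ with probability $\varepsilon^2$, and the value $0$ otherwise. For $0<\delta<\varepsilon$, let $d\mathbb P_j^X=(1+(2j-1)\delta X)\,d\mathbb Q$. As $\delta\to0$, a Taylor expansion gives
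$$C_\gamma=\tfrac12\delta^2\,\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[X\mid\gamma(X)]^2\big]+o(\delta^2).$$
The expectation equals $4$ when $\gamma$ is the identity. For a nonconstant binary quantizer, let $A$ be the cell that does not contain $0$. The expectation is then $(\mathbb E_{\mathbb Q}[X1_A])^2/(\mathbb Q(A)\mathbb Q(A^c))$, whose maximum over $A$ tends to $1$ as $\varepsilon\to0$.

Let $\Gamma$ contain the identity, and consider relay trees of height two in which each relay serves one leaf. These are equivalent to parallel configurations with binary quantizers. By [1], the ratio $\mathcal E_R^*/\mathcal E_P^*$ can be made arbitrarily close to $1/4$, which is less than $2^{1-h}=1/2$. □

## VI. CONCLUSION

For conditionally i.i.d. observations and one-bit links, we proved that local ML decisions achieve an error probability of at most $\exp(-2^{1-h}NC)$ on every finite tree. The comparison with the parallel configuration established in [3] thus holds without any condition on the proportion of leaves, and its constant is the best one that depends only on the height.

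We have not determined whether the same constant holds for $z<1$ when all links, including those of the relays, carry $M>2$ symbols. Example 2 does not exclude this, and Proposition 5(ii) gives only the smaller constant $2^{1-h}/(M-1)$.

## APPENDIX

### A. Some Elementary Tools

We use Laguerre's extension of Descartes' rule of signs; see [15]. Let $F(r)=\sum_jc_j\alpha_j^{\,r}$, with $\alpha_1>\alpha_2>\dots>0$ and finitely many nonzero real coefficients $c_j$. The rule states that the number of real zeros of $F$, counted with multiplicity, is at most the number of sign changes in $c_1,c_2,\dots$.

*Proof of Lemma 1:* (i) For $t\in(0,1)$,
$$\frac{\psi_r(t)}{t\psi_r'(t)}=\int_0^1\Big(\frac{1-tu}{1-t}\Big)^{r-1}du,$$
which is nondecreasing in $t$. Hence $\xi\mapsto\log\psi_r(e^{-\xi})$ is concave on $[0,\infty)$. It vanishes at $0$, so it is subadditive. This proves (i) for $s,t>0$, and the remaining cases are trivial.

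(ii) Write $y=1-t=e^{-2\xi}\in(0,1)$. The second derivative of $(1-y)/(1-y^r)$ with respect to $y$ is
$$\frac{ry^{r-2}}{(1-y^r)^3}\Big[(r-1)(1-y^{r+1})-(r+1)(y-y^r)\Big].$$
The bracket equals
$$2y^{(r+1)/2}\big[(r-1)\sinh((r+1)\xi)-(r+1)\sinh((r-1)\xi)\big].$$
This is nonnegative because $\sinh(u)/u$ increases on $(0,\infty)$. ∎

*Proof of Lemma 2:* Let $A=\sqrt{\bar a\bar b}$ and $B=\sqrt{ab}$. Suppose first that $a+b<1$, so that $A>B$ and $A^2-B^2=\bar b-a$. For real $r$, define
$$
\begin{aligned}
F(r)&=\big(1-(A+B)^{2r}\big)\big(1-(A-B)^{2r}\big)-(\bar a^{\,r}-\bar b^{\,r})^2\\
&=1-\big[(A+B)^{2r}+\bar a^{\,2r}\big]+2A^{2r}-\big[(A-B)^{2r}+\bar b^{\,2r}\big]+(A^2-B^2)^{2r}.
\end{aligned}
$$
We must show that $F(r)\ge0$ for $r\ge1$.

Both $A+B$ and $\bar a$ lie strictly between $A$ and $1$. Both $A-B$ and $\bar b$ lie strictly between $A^2-B^2$ and $A$. There are therefore four sign changes, and $F$ has at most four real zeros.

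The first expression for $F$ shows that it has a zero of order at least two at $r=0$. Also, $F(1)=0$, because $\Theta_1=(b-a)^2$. Finally, $F(1/2)=0$, because
$$(1-A)^2-B^2=\bar a+\bar b-2A=\big(\sqrt{\bar a}-\sqrt{\bar b}\big)^2.$$
Thus $F$ has no other zeros. Since $F(r)\to1$ as $r\to\infty$, it is positive on $(1,\infty)$.

The case $a+b=1$ follows by continuity. If $a+b>1$, we apply the result to the parameters $(\bar b,\bar a)$, which have the same $\Theta_r$. This gives $\Theta_r\ge(b^r-a^r)^2$. The interval $[a,b]$ is a translate of $[\bar b,\bar a]$ to the right, so convexity of $t^r$ gives $b^r-a^r\ge\bar a^{\,r}-\bar b^{\,r}$. ∎

### B. Proof of Proposition 3

We fix $x\in(0,1/2]$ and let the Chernoff information vary. For $c>0$, let $p=p(c)<x<q=q(c)$ be the two solutions $y$ of $\mathrm{kl}(x,y)=c$. Both satisfy
$$\frac{dy}{dc}=\frac{y\bar y}{y-x}.\tag{11}$$
As $c$ increases from $0$ to $\infty$, the interval $[p,q]$ grows from $\{x\}$ to $(0,1)$. The original parameters correspond to $c=C$. Define
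$$\alpha=\frac1{q-x},\qquad\beta=\frac1{x-p},\qquad I=\alpha+\beta.$$

**Lemma 3.** *For every real $m\ge1/x$, the function $I(c)\sqrt{1-e^{-mc}}$ is nonincreasing.*

*Proof:* Let $s=x\bar x$, $\kappa=1-2x\ge0$, and $D=\beta-\alpha$. Primes denote derivatives in $c$. Since $y\bar y=s+\kappa(y-x)-(y-x)^2$, equation (11) gives
$$\alpha'=-\alpha(s\alpha^2+\kappa\alpha-1),\qquad\beta'=-\beta(s\beta^2-\kappa\beta-1).$$
Both derivatives are negative, so $R=-I'/I$ is positive. Adding and subtracting the two equations yields
$$R=s(\alpha\beta+D^2)-\kappa D-1=\tfrac s4(I^2+3D^2)-\kappa D-1,\tag{12}$$
$$D'=\alpha\beta(2\kappa-3sD)+D\big(1+D(\kappa-sD)\big)=2\alpha\beta(\kappa-sD)-DR.\tag{13}$$
Differentiating the last expression in (12) gives $R'=-\frac s2I^2R+(\frac32sD-\kappa)D'$. We substitute for $I^2$ from (12) and for $D'$ from (13), to obtain
$$R'=-2R^2-(2+\kappa D)R+\alpha\beta(3sD-2\kappa)(\kappa-sD).\tag{14}$$

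We claim that
$$\tfrac23\kappa\le sD\le\kappa\qquad\text{for all }c>0.\tag{15}$$
If $\kappa=0$, then $D=0$ by symmetry. Suppose that $\kappa>0$. From the expansion
$$\mathrm{kl}(x,x+u)=\frac{u^2}{2s}-\frac{\kappa u^3}{3s^2}+O(u^4),$$
we get, as $c\to0$,
$$\alpha=(2sc)^{-1/2}-\frac{\kappa}{3s}+o(1),\qquad\beta=(2sc)^{-1/2}+\frac{\kappa}{3s}+o(1).$$
Thus $sD\to2\kappa/3$.

By the second form of (13), $D'<0$ whenever $sD=\kappa$. So $sD$ cannot reach $\kappa$ from below. By the first form, $D'>0$ whenever $0<sD\le2\kappa/3$. So $sD$ cannot reach any level in $(0,2\kappa/3)$ from above. This proves (15).

By (15), the last term of (14) is nonnegative. Moreover,
$$2+\kappa D\le2+\frac{\kappa^2}{s}=\frac1x+\frac1{\bar x}-2\le\frac1x\le m.$$
Hence $(1/R)'\le2+m/R$. By (12) and (15), $1/R\to0$ as $c\to0$. Integrating, we find $1/R\le2(e^{mc}-1)/m$. Equivalently,
$$-(\log I)'=R\ge\frac m{2(e^{mc}-1)}=\big(\log\sqrt{1-e^{-mc}}\big)',$$
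which proves the lemma. ∎

We now prove part (i) of Proposition 3, together with the case $m=2K$ of part (ii). For part (i), $m\ge1/x$ is an integer and we set $k=\lfloor mx\rfloor$. For part (ii), $m=1/x$ and we set $k=0$. In both cases, $\sigma=k+1-mx$ lies in $[0,1]$.

Let $H(c)$ be the probability of $[p(c),q(c)]$ under the beta density proportional to $y^k\bar y^{\,m-k-1}$. In the first case, the corresponding distribution function at $y$ is the probability that a binomial random variable with parameters $(m,y)$ exceeds $k$. By (7), $H(C)=\theta(Y)$. In the second case, $H(C)=\bar p^{\,m}-\bar q^{\,m}$. It therefore suffices to show that $H\ge\tilde H$, where $\tilde H(c)=\sqrt{1-e^{-mc}}$.

Let $\phi(y)=y^\sigma\bar y^{\,1-\sigma}$, which is concave on $(0,1)$. For $y\in\{p,q\}$, we have
$$y^{k+1}\bar y^{\,m-k}=(y^x\bar y^{\,\bar x})^m\phi(y)=(x^x\bar x^{\,\bar x})^me^{-mc}\phi(y).$$
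By (11), $H'(c)$ is a positive constant times
$$e^{-mc}\big(\alpha\phi(q)+\beta\phi(p)\big)=e^{-mc}I(c)L(c),\qquad L(c)=\frac{(x-p)\phi(q)+(q-x)\phi(p)}{q-p}.$$
Here $L(c)$ is the height at $x$ of the chord of $\phi$ over $[p,q]$. It is positive, and by concavity it is nonincreasing in $c$.

Since $\tilde H'=me^{-mc}/(2\tilde H)$, the ratio $H'/\tilde H'$ is a positive constant times $I\tilde HL$. This is nonincreasing by Lemma 3. Thus $H$ is a concave function of $\tilde H$. Both increase from $0$ to $1$, so $H\ge\tilde H$.

It remains to prove part (ii) for $K\le m<2K$. We return to the original $p$ and $q$, and let $\xi=\bar p^{\,2K}$ and $\eta=\bar q^{\,2K}$. We have just shown that
$$(\xi-\eta)^2\ge1-e^{-2KC}.\tag{16}$$
Taking $m=1$ and $j=0$ in (7) shows that $\eta/\xi=p\bar q/(q\bar p)$. By Bernoulli's inequality and $x<q$,
$$\frac1\xi=\Big(1+\frac p{\bar p}\Big)^{1/x}\ge1+\frac p{x\bar p}\ge1+\frac\eta\xi .$$
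Hence $\xi+\eta\le1$, and (16) gives $4\xi\eta\le1-(\xi-\eta)^2\le e^{-2KC}$. It follows that $(\sqrt\xi+\sqrt\eta)^2\le1+e^{-KC}$. Dividing (16) by this inequality gives $(\sqrt\xi-\sqrt\eta)^2\ge1-e^{-KC}$, which is the case $m=K$.

Finally, consider
$$F(m)=-1+\bar p^{\,2m}-2(\bar p\bar q)^m+\bar q^{\,2m}+e^{-mC}.$$
At most two coefficients are negative, and one of them belongs to the largest base. So there are at most three sign changes, and at most three real zeros.

We have $F(0)=0$, $F'(0)=-C<0$, and $F(m)\to-1$ as $m\to\infty$. We have also shown that $F(K)\ge0$ and $F(2K)\ge0$. Suppose that $F(m_1)<0$ for some $m_1\in(K,2K)$. Then $F$ has at least two zeros, counted with multiplicity, in each of $(0,m_1)$ and $(m_1,\infty)$. This is a contradiction, so $F\ge0$ on $[K,2K]$. ∎

## REFERENCES

[1] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control, Signals, Syst.*, vol. 1, pp. 167–182, 1988.

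[2] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inf. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Bayesian detection in bounded height tree networks," *IEEE Trans. Signal Process.*, vol. 57, no. 10, pp. 4042–4051, 2009.

[4] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[5] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," arXiv:1105.1187, 2011.

[6] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Learning in hierarchical social networks," arXiv:1206.0652, 2012.

[7] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765, 2022.

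[8] A. Kontorovich, "On the tensorization of the variational distance," *Electron. Commun. Probab.*, vol. 30, paper no. 32, 2025.

[9] A. Avital, A. Kontorovich, R. Vershynin, and G. Zou, "Total variation distance between product distributions: An analytic proxy," arXiv:2609.21049, 2026.

[10] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Math.*, vol. 70, no. 3, pp. 231–283, 1981.

[11] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, no. 2, pp. 197–208, 1976.

[12] D. Berend and A. Kontorovich, "A sharp estimate of the binomial mean absolute deviation with applications," *Statist. Probab. Lett.*, vol. 83, no. 4, pp. 1254–1259, 2013.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

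[15] G. J. O. Jameson, "Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions," *Math. Gazette*, vol. 90, pp. 223–234, 2006.
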